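# Optimism Is Within 4.5% of Asymptotic Optimality in Contextual Linear Bandits with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear bandits, the regret of optimistic algorithms can exceed the problem-dependent lower bound by an arbitrary factor. We ask how large this factor is on a typical problem. For independent high-dimensional features, we determine the limits of both the lower bound and the regret constant of LinUCB, as explicit functions of the gaps. Whatever the gaps, their ratio is at most $4/(1+2\sqrt2)\approx1.0448$, and this constant is sharp. We also show that the lower bound is within a sharp factor $23/27$ of the unstructured Lai–Robbins constant of the $d-|\mathcal X|$ smallest gaps, where $d$ is the dimension and $|\mathcal X|$ is the number of contexts. The results allow any number of arms that is subexponential in $d-|\mathcal X|$. With superexponentially many arms, the loss of optimism is again unbounded.

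## 1 Introduction

In a contextual linear bandit, a learner repeatedly sees a random context, chooses an arm, and collects a noisy reward whose mean is linear in known features of the context-arm pair. On a fixed problem, the best achievable regret after $n$ rounds is asymptotically $v^\star\log n$, where $v^\star$ is the value of a convex program [2, 3, 4]. Lattimore & Szepesvári [3] showed that optimistic algorithms such as LinUCB [5] can miss this constant by an arbitrarily large factor. This motivated algorithms that estimate and follow the solution of the program, including OAM [4] and SOLID [1].

The known separating examples are built by hand: a nearly optimal arm is placed nearly parallel to the optimal one. Tirinzoni et al. [1] also tested SOLID on randomly generated problems. They drew the features once and used fewer contexts than dimensions, so that exploration remained necessary. They observed that the regret changed little with the number of arms.

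Their experiment raises a question that, to our knowledge, has not been studied. *What is $v^\star$ on a random problem, and how far from it is optimism?*

**Contributions.** We answer both parts in high dimension.

- We reduce the matrix constraints of the lower bound to a program that involves only the gaps and one auxiliary scalar. We obtain a similar formula for LinUCB.
- We prove that the ratio of the two constants is at most $4/(1+2\sqrt2)+o(1)$ for every gap profile. The bound is attained by two gap levels in ratio $1+\sqrt2$.
- We prove that only the $d-|\mathcal X|$ smallest gaps matter for $v^\star$, up to a sharp factor $23/27$.
- We show that no constant bounds the ratio when the number of arms is superexponential.

App. B discusses the closest earlier results and the origin of the tools we use.

## 2 Preliminaries

The context set $\mathcal X$ and arm set $\mathcal A$ are finite, and $\phi(x,a)\in\mathbb R^d$ are known features. Contexts $X_t$ are i.i.d. from a distribution $\rho$ with full support. Pulling $A_t$ gives the reward $\phi(X_t,A_t)^\top\theta^\star$ plus $\mathcal N(0,\sigma^2)$ noise. The parameter set is $\mathbb R^d$, and $R_n$ denotes the cumulative pseudo-regret. **We normalize $2\sigma^2=1$.** For general $\sigma$, all regret constants are multiplied by $2\sigma^2$.

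Each context has a unique optimal arm. We index the $N=|\mathcal X|(|\mathcal A|-1)$ suboptimal pairs by $i$ and call them arms for short. They have features $\phi_i$ and gaps $0<\Delta_1\le\dots\le\Delta_N$. Let $F$ be the span of the optimal features and let $g_i$ be the projection of $\phi_i$ onto $F^\perp$. Put $G=\operatorname{span}\{g_i\}$. For $\eta\in\mathbb R_+^N$, we regard
$$H(\eta)=\sum_i\eta_i\,g_ig_i^\top$$
as an operator on $G$.

**Random features.** We consider a sequence of problems with
$$D:=d-|\mathcal X|\to\infty,\qquad N>D.$$
The second condition says that there are more context-arm pairs than dimensions. The features are drawn once, before learning starts. We write "w.h.p." for "with probability tending to one", and $A\simeq B$ if $A/B\to1$ in probability.

**Assumption 1.** The parameter $\theta^\star$ is deterministic and the vectors $\phi(x,a)$ are independent. In addition:

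1. There are a fixed $c_0>0$ and a deterministic linear map $T:\mathbb R^d\to\mathbb R^{d-r}$ such that every $\xi=T\phi(x,a)$ satisfies
$$\mathbb P\{|\xi^\top A\xi-\operatorname{tr}A|>\zeta D\}\le2e^{-c_0\zeta^2D}$$
for all $\zeta\in(0,1)$ and all $0\preceq A\preceq I$ of rank at most $D$.
2. There is a deterministic set $J\subset\mathbb Z$ such that, w.h.p., optimal arms are unique and $\lceil\log\Delta_i\rceil\in J$ for all $i$.
3. We have $r+\log(|\mathcal X||\mathcal A||J|)=o(D)$.

Provided item 3 holds, the Hanson–Wright inequality [7] gives the following examples.

- **Gaussian features.** The features are i.i.d. with any mean and any nonsingular covariance, and $\theta^\star\ne0$ is arbitrary. Here $r=1$.
- **Independent entries.** All entries are i.i.d. from a fixed nondegenerate sub-Gaussian law, such as a sparse uniform law. Again $r=1$. For item 2, it suffices that all gaps lie in $[e^{-d},e^d]$ w.h.p.
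- **Padded problems.** Take *any* deterministic problem in dimension $r$ and append $d-r$ independent standard Gaussian features with zero coefficients. Here $|J|\le N$. Already $r=1$ allows any table of mean rewards with unique optimal arms.

## 3 Lower Bound

A strategy is *uniformly good* if its expected regret is $o(n^\alpha)$ for every $\alpha>0$ and every parameter. Optimal arms cost nothing, so their weights in the lower-bound program can be sent to infinity. This gives the following form of the known result.

**Proposition 1** ([1, Prop. 1], [4, Thm. 3.3]). *Every uniformly good strategy satisfies $\liminf_n\mathbb E[R_n]/\log n\ge v^\star$, where*
$$v^\star=\min_{\eta\in\mathcal K}\sum_i\eta_i\Delta_i,\qquad \mathcal K=\{\eta\ge0:\ H(\eta)\succeq g_ig_i^\top/\Delta_i^2\ \text{ for all }i\}.\tag{P}$$

On $\mathcal K$ the operator $H(\eta)$ is invertible, and the constraints read $\|g_i\|^2_{H(\eta)^{-1}}\le\Delta_i^2$.

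We compare (P) with a program that contains no features. For $0<h<N$, define
$$\mathsf V_h=\inf_{\eta\ge0,\ s>0}\ \sum_i\eta_i\Delta_i\quad\text{s.t.}\quad\eta_i+s\ge\Delta_i^{-2}\ \ \forall i,\qquad\sum_i\frac{\eta_i}{\eta_i+s}\ge h,\tag{$\mathrm S_h$}$$
and let $\mathsf V=\mathsf V_D$.

In this program, arm $i$ receives precision $\eta_i$ from its own pulls and a common precision $s$ from the pulls of all other arms. The last constraint reflects that the leverage scores of a design sum to its dimension.

## 4 Optimistic Allocations

Let $\overline V_t=I+\sum_{u\le t}\phi(X_u,A_u)\phi(X_u,A_u)^\top$ and let $\widehat\theta_t$ be the corresponding ridge estimate. Throughout, LinUCB means the rule
$$A_t\in\arg\max_a\Big\{\phi(X_t,a)^\top\widehat\theta_{t-1}+\sqrt{\beta_t}\,\|\phi(X_t,a)\|_{\overline V_{t-1}^{-1}}\Big\},\qquad\beta_t=\log t+(\log t)^{3/4}.$$
This threshold has the same leading term as those of OAM and SOLID, so the comparison concerns only how exploration is allocated.

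Every $\eta\in\mathcal K$ satisfies $\sum_i\eta_i\Delta_i^2\ge\sum_i\eta_i\|g_i\|_{H(\eta)^{-1}}^2=\dim G$. Equality holds exactly when every pulled arm has a tight constraint. We call such allocations *optimistic*:
$$\mathcal K^\circ=\Big\{\eta\in\mathcal K:\sum_i\eta_i\Delta_i^2=\dim G\Big\}.$$
This compact set contains every maximizer of $\log\det H(\eta)-\sum_i\eta_i\Delta_i^2$, by the first-order conditions of Kiefer and Wolfowitz [8]. Its elements satisfy $\eta_i\Delta_i^2=\eta_i\|g_i\|^2_{H(\eta)^{-1}}\le1$.

Let $v^-$ and $v^+$ be the minimum and maximum of $\sum_i\eta_i\Delta_i$ on $\mathcal K^\circ$. The following supporting fact adapts Wynn's convergence argument [9]. We include a proof in App. G for completeness.

**Proposition 2.** *On every fixed problem, LinUCB satisfies*
$$v^-\le\liminf_n\frac{\mathbb E[R_n]}{\log n}\le\limsup_n\frac{\mathbb E[R_n]}{\log n}\le v^+.$$

The optimistic point of $(\mathrm S_D)$ pulls each arm only as much as its own constraint requires. Let $s_0>0$ be the unique solution of $\sum_i(1-s_0\Delta_i^2)_+=D$, and define
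$$\mathsf U=\sum_{i=1}^N\frac{(1-s_0\Delta_i^2)_+}{\Delta_i},\qquad\Lambda=\sum_{i=1}^D\frac1{\Delta_i}.$$
Thus $\Lambda$ is the Lai–Robbins constant [6] of an unstructured bandit that keeps only the $D$ smallest gaps.

**Lemma 1.** *Let $\kappa=4/(1+2\sqrt2)$. For all positive gaps and all integers $1\le D<N$,*
$$\tfrac{23}{27}\Lambda\le\mathsf V\le\mathsf U\le\min\{\Lambda,\ \kappa\mathsf V\}.$$

The proof is in App. C.

## 5 Regret Analysis

The first theorem shows that the two scalar quantities describe random problems to first order (App. D and E).

**Theorem 1.** *Under Asm. 1,*
$$v^\star\simeq\mathsf V\qquad\text{and}\qquad v^-\simeq v^+\simeq\mathsf U.$$

No bound on $\Delta_N/\Delta_1$ is needed. The main difficulty is that the allocation in (P) is chosen after the features are seen, so it could exploit their fluctuations. Concentration for a fixed allocation does not rule this out. We instead construct an approximate dual solution, which bounds all allocations simultaneously.

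**Theorem 2.** *Under Asm. 1, for every $\epsilon>0$, the following hold w.h.p. over the features.*

1. *For every $\rho$ with full support, LinUCB satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E[R_n]}{\log n}\le\Big(\frac4{1+2\sqrt2}+\epsilon\Big)v^\star .$$
2. *The lower bound satisfies $(\frac{23}{27}-\epsilon)\Lambda\le v^\star\le\Lambda$.*

*Both constants are sharp. There are sequences satisfying Asm. 1 with $v^-\simeq\kappa v^\star$, and others with $v^\star\simeq\frac{23}{27}\Lambda$.*

By the first part, no uniformly good algorithm can save more than a fraction $(3-2\sqrt2)/4+o(1)\approx4.3\%$ of the asymptotic regret of LinUCB. This applies even to the counterexample of [3], once it is embedded in a padded problem satisfying Asm. 1.

By the second part, arms outside the $D$ smallest gaps affect $v^\star$ by at most a factor $27/23+o(1)$. This agrees with the weak dependence on $|\mathcal A|$ observed in [1].

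**Worst-case analysis.** Some restriction on the number of arms is necessary (App. F).

**Theorem 3.** *Suppose $D\to\infty$ and $(\log K)/D\to\infty$. There are padded problems with one context, $r=1$ and $K+4D+1$ arms on which, w.h.p.,*
$$v^-/v^\star\ge c\sqrt{(\log K)/D}$$
*for an absolute constant $c>0$.*

## 6 Examples

**The extremal problem.** Take about $1.207D$ arms with gap $1$ and many more with gap $1+\sqrt2$. Optimism spends essentially nothing on the second group and pays about $D$. The optimal allocation pays about $0.104D$ for pulls of the second group. These cover the directions that the first group measures poorly, and reduce its cost to about $0.854D$. The total is $D/\kappa\approx0.957D$.

**Random problems.** The random problems in [1] have $|\mathcal X|=d/2$. With Gaussian features in this proportional regime, optimism loses nothing to first order (App. F).

**Corollary 1.** *Let the features be i.i.d. $\mathcal N(0,I_d)$ and let $\|\theta^\star\|_2=1$. Fix $|\mathcal A|=K\ge2$ and let $|\mathcal X|/d\to\gamma\in(1/K,1)$. Then*
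$$v^\star\simeq v^-\simeq v^+\simeq e_K\,|\mathcal X|\log|\mathcal X|,$$
*where $e_K\le\sqrt{2\log K}$ is the expected maximum of $K$ independent standard Gaussians.*

## 7 Conclusion

On random high-dimensional problems, the lower bound has an explicit limit, and optimism is within the sharp factor $4/(1+2\sqrt2)$ of it. Large asymptotic gains over optimism therefore require feature geometry outside Asm. 1.

Our limits take $n\to\infty$ before $D\to\infty$, so they do not compare algorithms at a fixed horizon. The exact ratio when $\log|\mathcal A|$ is proportional to $D$ remains open.

# Appendix

## A Notation and Definitions

| Symbol | Meaning |
|---|---|
| $v^\star$ | Value of (P) |
| $v^-,v^+$ | Smallest and largest cost of an optimistic allocation |
| $\mathsf V,\mathsf U$ | Optimal and optimistic costs in $(\mathrm S_D)$ |
| $\Lambda$ | Sum of the $D$ largest inverse gaps |
| $\Omega_h$ | The convex set $\{\omega\ge0:\sum_i\omega_i/(1+\omega_i)\ge h\}$ |

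We repeatedly use that $\sum_ip_i/\Delta_i\le\Lambda$ whenever $p\in[0,1]^N$ and $\sum_ip_i\le D$.

In App. D and E, $o(1)$ tends to zero in probability, uniformly over arms and allocations, with auxiliary parameters fixed. The constants in $O(\cdot)$ there are absolute.

## B Comparison to Related Work

- *Suboptimality of optimism.* The ratio to $v^\star$ is unbounded over arbitrary features [3]. We identify its sharp bound for random features.
- *Diverse contexts.* Optimism has bounded regret when the optimal features span the space [4]. Greedy algorithms succeed under diversity or fresh random perturbations [11, 12]. In our problems, the optimal arms leave $D\to\infty$ directions unexplored.
- *High-dimensional limits.* The exact results of [13] concern Bayes regret at horizons proportional to $d$. Ours concern the logarithmic frequentist constant.
- *Optimal design.* Liu et al. [10] connect LinUCB to D-optimal designs when gaps are small. Prop. 2 is a fixed-gap connection of the same kind, and we use it only as a tool.
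- *Random matrices.* Lem. 4(a) is the standard leave-one-out resolvent calculation [14, 15]. The new steps are the dual certificate in Lem. 5, the control of optimized allocations in App. E, and the sharp inequalities of Lem. 1.

## C The Scalar Program

Multiplying all gaps by a constant divides $v^\star,v^\pm,\mathsf V_h,\mathsf U$ and $\Lambda$ by that constant. When studying one feasible point of $(\mathrm S_h)$, we may therefore assume $s=1$. Its shares $q_i=\eta_i/(1+\eta_i)$ then satisfy
$$1-q_i\le\Delta_i^2,\qquad\eta_i\Delta_i=\frac{\Delta_iq_i}{1-q_i}\ge q_i\max\{\Delta_i,1/\Delta_i\}\ge q_i.\tag{1}$$
In particular its cost is at least $h$, or $h\sqrt s$ in the original units.

### C.1 Proof of Lem. 1

Let $p_i=(1-s_0\Delta_i^2)_+$. The point $\eta_i=p_i/\Delta_i^2$, $s=s_0$ is feasible, so $\mathsf V\le\mathsf U\le\Lambda$. For the other two inequalities, fix any feasible point of $(\mathrm S_D)$, normalized to $s=1$.

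**Comparison with $\Lambda$.** If $\Delta_i<1$, then (1) gives
$$\eta_i\Delta_i-q_i\ge(1-\Delta_i^2)\Big(\frac1{\Delta_i}-1\Big)=\frac{1-\Delta_i^2+\Delta_i^3}{\Delta_i}-1\ge\frac{23}{27\Delta_i}-1.$$
The left side is always nonnegative, so the final bound also holds when $\Delta_i\ge1$. Use that bound for $i\le D$ and nonnegativity for $i>D$. Since $\sum_iq_i\ge D$, the cost is at least $\frac{23}{27}\Lambda$.

**Comparison with $\mathsf U$.** Put $z=s_0^{-1/2}$. If $z\le1$, then $\eta_i\ge(\Delta_i^{-2}-s_0)_+$ and the cost is at least $\mathsf U$. For $z>1$, we claim that
$$\eta_i\Delta_i\ge\frac{p_i}{\kappa\Delta_i}+z(q_i-p_i).\tag{2}$$
Summing (2) finishes the proof, because $\sum_iq_i\ge D=\sum_ip_i$. We drop the index and consider three cases.

*Case 1: $\Delta\ge z$.* Here $p=0$ and $\eta\Delta\ge zq$.

*Case 2: $1/z\le\Delta<z$.* If $q\le p$, then $\eta\Delta\ge q/\Delta\ge p/\Delta+z(q-p)$. If $q>p$, the same lower bound on $\eta\Delta$ follows from convexity of $q\mapsto\Delta q/(1-q)$. Indeed, its value at $p$ is $z^2p/\Delta\ge p/\Delta$, and its slope there is $z^4/\Delta^3>z$.

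*Case 3: $\Delta<1/z$.* Let $b=z\Delta$ and $u=\Delta/z$, so that $0<u<b<1$. Then $p=1-u^2$ and $p-q\le u(b-u)$. By (1),
$$\eta\Delta-z(q-p)\ge\frac p\Delta-(p-q)\frac{1-b}\Delta\ge\frac p\Delta\Big(1-\frac{u(b-u)(1-b)}{1-u^2}\Big).$$
Two applications of the AM–GM inequality give
$$\frac{u(b-u)(1-b)}{1-u^2}\le\frac{u(1-u)}{4(1+u)}=\frac14\Big(3-(1+u)-\frac2{1+u}\Big)\le\frac{3-2\sqrt2}4=1-\frac1\kappa.$$
This proves (2). ∎

### C.2 Continuity and Duality

**Lemma 2.** *If $0<\epsilon\le1/2$, then $\mathsf V\le(1+4\sqrt\epsilon)\mathsf V_{(1-\epsilon)D}$.*

*Proof.* Take a feasible point for $h=(1-\epsilon)D$, normalized to $s=1$, with cost $C$. We may assume $\sum_iq_i<D$. For $s'\in(0,1]$, set
$$\eta_i'=\max\{\eta_i,\Delta_i^{-2}-s'\},\qquad q_i'=\frac{\eta_i'}{\eta_i'+s'}\ge q_i.$$
Each $q_i'$ is continuous in $s'$ and tends to $1$ as $s'\to0$. We can thus choose $s'$ with $\sum_iq_i'=D$, which gives a feasible point of $(\mathrm S_D)$.

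If $\eta_i'>\eta_i$, then $\eta_i'\Delta_i^2=q_i'$, whereas $\eta_i\Delta_i^2\ge q_i$. The added cost is therefore at most $\sum_i(q_i'-q_i)/\Delta_i$.

Arms with $\Delta_i^2\le\epsilon$ have $q_i'-q_i\le\epsilon\le2\epsilon q_i$, so by (1) they add at most $2\epsilon C$. The other arms add at most $\epsilon D/\sqrt\epsilon\le2\sqrt\epsilon\,C$. ∎

**Lemma 3.** *For $0<h<N$, there are $m_i^\star\in[0,\Delta_i]$ such that*
$$\sum_i\frac{m_i^\star}{\Delta_i^2}\ge\mathsf V_h,\qquad\sum_im_i^\star\le\sum_i(\Delta_i-m_i^\star)\omega_i\quad\text{for all }\omega\in\Omega_h.$$

*Proof.* The set $\{(s\omega,s):s>0,\ \omega\in\Omega_h\}$ is convex. It contains points at which all the constraints $\eta_i+s\ge\Delta_i^{-2}$ are strict. Slater's theorem gives multipliers $m^\star\ge0$ such that
$$s\Big[\sum_i(\Delta_i-m_i^\star)\omega_i-\sum_im_i^\star\Big]+\sum_i\frac{m_i^\star}{\Delta_i^2}\ge\mathsf V_h$$
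on this set. The limits $s\to0$ and $s\to\infty$ give the two inequalities. Letting $\omega_i\to\infty$ gives $m_i^\star\le\Delta_i$. ∎

## D High-Probability Events

Until App. E.4, we work under the following condition.

**Condition (R).** The gaps are deterministic, $N>D$, and $\dim G\le D$. There are $k\le D$ with $k/D\to1$ and a possibly random linear map $S:G\to\mathbb R^k$ such that the vectors $w_i=Sg_i$ are independent. For every fixed $\zeta>0$,
$$\sum_i\sup_{0\preceq A\preceq I}\mathbb P\{|w_i^\top Aw_i-\operatorname{tr}A|>\zeta D\}\to0.$$

Suppose that each $A_i$ is independent of $w_i$ and that $0\preceq A_i\preceq aI$ for a deterministic $a$. Conditioning and a union bound then give
$$\max_i|w_i^\top A_iw_i-\operatorname{tr}A_i|=o(aD).\tag{3}$$

**Lemma 4.** *Fix $\epsilon,B>0$. Let $p\in[0,1)^N$ be deterministic, with $\nu:=k-\sum_ip_i\ge\epsilon D$. Define*
$$\omega_i=\frac{p_i}{1-p_i},\qquad Q=\Big(\nu I+\sum_i\omega_iw_iw_i^\top\Big)^{-1}.$$

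*(a) For all $i$, $\ w_i^\top Qw_i=(1+o(1))(1-p_i)$.*

*(b) Let $b_i$ be deterministic, with $0\le b_i\le Bp_i(1-p_i)$ and $\sum_ib_i\le\sum_ip_i(1-p_i)$. Then, for all $i$,*
$$\sum_{j\ne i}\frac{b_j}{(1-p_j)^2}(w_j^\top Qw_i)^2\le(1+o(1))(1-p_i)^2.$$

*Proof.* Define $Q_i$ by omitting term $i$ from the definition of $Q$. Both matrices have norm at most $1/(\epsilon D)$, and their difference has rank at most one. Put $\tau=\operatorname{tr}Q$ and $\tau_i=w_i^\top Q_iw_i$. By (3), $\tau_i=\tau+o(1)$.

The Sherman–Morrison formula gives $Qw_i=Q_iw_i/(1+\omega_i\tau_i)$. Hence
$$k=\operatorname{tr}(QQ^{-1})=\nu\tau+\sum_i\frac{\omega_i\tau_i}{1+\omega_i\tau_i}.$$
The right side is increasing in $\tau$, nondecreasing in each $\tau_i$, and equal to $k$ when all these numbers equal $1$. So they cannot all exceed $1$, nor all be below $1$. Thus each is $1+o(1)$, and $1+\omega_i\tau_i=(1+o(1))/(1-p_i)$. This proves (a).

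Next, $Q_i^2-Q^2$ has rank at most two, so (3) gives $w_i^\top Q_i^2w_i=\operatorname{tr}Q^2+o(1/D)$. Since $\operatorname{tr}Q^2\ge\tau^2/k$, we obtain
$$\|Qw_i\|^2=(1+o(1))(1-p_i)^2\operatorname{tr}Q^2.$$
Let $L=\sum_jb_j(1-p_j)^{-2}w_jw_j^\top$ and $M=QLQ$. Then
$$\operatorname{tr}M=(1+o(1))\operatorname{tr}Q^2\sum_jb_j\le(1+o(1))\sum_j\omega_j\|Qw_j\|^2\le(1+o(1))\tau.$$

Let $L_i$ omit term $i$ from $L$, and put $M_i=Q_iL_iQ_i$. The bound on $b_j$ gives $M\preceq BQ$ and $M_i\preceq BQ_i$. Since $M-M_i$ has rank at most three, their traces differ by $o(1)$. The matrix $M_i$ is independent of $w_i$, so (3) yields $w_i^\top M_iw_i\le1+o(1)$. The sum in (b) equals $w_i^\top M_iw_i/(1+\omega_i\tau_i)^2$, which proves the claim. ∎

We also use the operator $\widetilde Q=S^\top QS$ on $G$. It satisfies
$$g_i^\top\widetilde Qg_i=(1+o(1))(1-p_i),\qquad\widetilde QH(\omega)\widetilde Q\preceq\widetilde Q.\tag{4}$$

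**Lemma 5 (Dual certificate).** *Fix $\delta\in(0,1/4)$ and let $h=(1-\delta)D$. Let $m_i\in[0,\Delta_i]$ and $c_i\ge\delta\Delta_i$ be deterministic. Suppose that $\sum_im_i\le\sum_ic_i\omega_i$ for all $\omega\in\Omega_h$. Then, simultaneously for all $\eta\in\mathcal K$,*
$$\sum_i\frac{m_i}{\Delta_i^2}\le(1+o(1))\sum_i(m_i+c_i)\eta_i+\delta\Lambda.$$

*Proof.* Choose $\lambda>0$ so that the numbers $p_i^0=(1-\sqrt{c_i/\lambda})_+$ sum to $h$. The hypothesis at $\omega_i=p_i^0/(1-p_i^0)$ gives
$$\sum_im_i\le\lambda\sum_ip_i^0(1-p_i^0)\le\lambda h.$$

We first discard large gaps. An arm with $p_i^0>0$ has $\Delta_i<\lambda/\delta$, so $\Lambda\ge\sum_ip_i^0/\Delta_i\ge\delta h/\lambda$. Arms with $\Delta_i>\lambda/\delta$ therefore contribute at most $\delta^2h/\lambda\le\delta\Lambda$ to $\sum_im_i/\Delta_i^2$. Set their $m_i$ to zero. Now
$$m_i\le\min\{c_i,\lambda\}/\delta=\lambda(1-p_i^0)^2/\delta\quad\text{for every }i.$$

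Define $p_i=\max\{p_i^0,\delta^2m_i/\lambda\}$. The second entry is at most $\delta<1/2$. It follows that
$$\sum_ip_i\le(1+\delta^2)h\le(1-\tfrac34\delta)D,\qquad p_i(1-p_i)\ge p_i^0(1-p_i^0),\qquad\lambda(1-p_i)^2\le c_i.$$
Moreover, $m_i/\lambda\le2\delta^{-2}p_i(1-p_i)$. For $p_i\le1/2$ this follows from the definition of $p_i$. For $p_i>1/2$ it follows from $p_i=p_i^0$ and the bound on $m_i$.

Lem. 4 thus applies with $b_i=m_i/\lambda$. The vectors $u_j=\widetilde Qg_j/(1-p_j)$ satisfy
$$u_i^\top g_i=1+o(1),\qquad\sum_jm_j(u_j^\top g_i)^2\le(1+o(1))(m_i+c_i).$$
For $\eta\in\mathcal K$, test constraint $j$ against $u_j$ and sum with weights $m_j$:
$$\sum_jm_j\frac{(u_j^\top g_j)^2}{\Delta_j^2}\le\sum_jm_j\,u_j^\top H(\eta)u_j=\sum_i\eta_i\sum_jm_j(u_j^\top g_i)^2.$$
Substituting the two estimates completes the proof. ∎

## E Proof of Thm. 1

We bound $v^\star$ from below (E.1) and from above (E.2), and compute the cost of optimistic allocations (E.3). We then reduce Asm. 1 to Condition (R) (E.4). In the first three steps, $\delta\in(0,1/4)$ is fixed and is sent to zero after $D\to\infty$.

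### E.1 Lower Bound on $v^\star$

Take $m^\star$ from Lem. 3 with $h=(1-\delta)D$. Lem. 5 applies to $m=(1-\delta)m^\star$ and $c=\Delta-m$, and gives
$$(1-\delta)\mathsf V_h\le(1+o(1))v^\star+\delta\Lambda.$$
By Lem. 1 and Lem. 2, $v^\star\ge(1-O(\sqrt\delta))\mathsf V$ w.h.p.

### E.2 Upper Bound on $v^\star$

Take a feasible point $(\eta,s)$ of $(\mathrm S_D)$ with cost $C\le(1+\delta)\mathsf V$. Increase $s$ until $\sum_i\eta_i/(\eta_i+s)=h:=(1-\delta^4)D$, and then normalize to $s=1$.

Apply Lem. 4(a) with $\omega=\eta$. By (1) and (4), $g_i^\top\widetilde Qg_i\le(1+o(1))\Delta_i^2$. The operator $\widetilde Q^{1/2}H(\eta)\widetilde Q^{1/2}$ has at most $D$ eigenvalues. They lie in $[0,1]$ and sum to $(1+o(1))h$. Hence w.h.p. at most $2\delta^3D$ of them are below $1-\delta$.

We add pulls to cover the deficient directions. Let $\eta^+\ge0$ maximize
$$\log\det H-\sum_i\eta_i^+\Delta_i^2,\qquad H:=H\big((1+4\delta)\eta+\eta^+\big).$$
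The first-order conditions give $\|g_i\|^2_{H^{-1}}\le\Delta_i^2$, with equality if $\eta_i^+>0$. The combined allocation therefore belongs to $\mathcal K$, and
$$P:=\sum_i\eta_i^+\Delta_i^2=\operatorname{tr}\big(H^{-1}H(\eta^+)\big).$$

Let the columns of $O$ be orthonormal eigenvectors for the eigenvalues that are at least $1-\delta$. Put $Z=\widetilde Q^{1/2}O$. Then $ZZ^\top\preceq\widetilde Q$ and $Z^\top HZ\succeq(1+4\delta)(1-\delta)I\succeq(1+2\delta)I$. Also,
$$H^{-1}=Z(Z^\top HZ)^{-1}Z^\top+H^{-1/2}\Pi H^{-1/2},$$
where $\Pi$ is an orthogonal projection of rank at most $2\delta^3D$. Since $H(\eta^+)\preceq H$,
$$P\le\frac{\operatorname{tr}(\widetilde QH(\eta^+))}{1+2\delta}+2\delta^3D\le\frac{1+o(1)}{1+2\delta}P+2\delta^3D.$$
Thus $P\le3\delta^2D$ w.h.p.

If $\eta_i^+>0$, the tight constraint implies $1\ge(1+4\delta)\eta_i\Delta_i^2\ge(1+4\delta)(1-\Delta_i^2)$, so $\Delta_i\ge\delta$. The added pulls cost at most $P/\delta\le3\delta D\le4\delta C$, where we used $C\ge h$. We conclude that $v^\star\le(1+8\delta)(1+\delta)\mathsf V$ w.h.p.

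### E.3 Cost of Optimistic Allocations

We prove a statement that tolerates the rounding of gaps in E.4.

**Lemma 6.** *Let $\eta\in\mathcal K$, possibly depending on the features, and put $\pi_i=\eta_i\Delta_i^2$. If $\max_i\pi_i\le1+o(1)$ and $\sum_i\pi_i\le(1+o(1))D$, then $\sum_i\eta_i\Delta_i\simeq\mathsf U$.*

*Proof.* Let $p_i=(1-s_0\Delta_i^2)_+$ and $y=\delta\Delta_{\lceil D/4\rceil}$. Note that $D/y\le4\Lambda/\delta$. Decompose
$$\frac1{\Delta_i}=\frac{f_i}y+e_i,\qquad f_i=\min\Big\{1,\frac y{\Delta_i}\Big\},\qquad e_i=\Big(\frac1{\Delta_i}-\frac1y\Big)_+.$$
We show that each part contributes $O(\delta)\Lambda$ to $|\sum_i(\pi_i-p_i)/\Delta_i|$ w.h.p. This suffices, since $\mathsf U\ge\frac{23}{27}\Lambda$.

**Step 1: the bounded part.** For $\alpha=\pm\delta^2$, define $p_i'=(1-s'\Delta_i^2e^{\alpha f_i})_+$, with $s'$ chosen so that $\sum_ip_i'=(1-\delta^4)D$. Construct $\omega$ and $\widetilde Q$ from $p'$, and write $H=H(\eta)$. By (4),
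$$\operatorname{tr}(H\widetilde Q)\le(1+o(1))\,s'\sum_i\pi_ie^{\alpha f_i}.$$
On the other hand, (4) and $\eta\in\mathcal K$ give
$$\operatorname{tr}(H\widetilde Q)\ge\sum_j\omega_j\,g_j^\top\widetilde QH\widetilde Qg_j\ge\sum_j\omega_j\frac{(g_j^\top\widetilde Qg_j)^2}{\Delta_j^2}=(1+o(1))\,s'\sum_jp_j'e^{\alpha f_j}.$$
Expanding the exponentials and using $\sum_i\pi_i\le(1+o(1))D$, we get w.h.p.
$$\alpha\sum_i(\pi_i-p_i')f_i\ge-O(\delta^4)D.\tag{5}$$

We next compare $p'$ with $p$. The function $\Psi(z)=z+\alpha\min\{1,ye^{-z/2}\}$ has slopes in $[1-\delta^2,1+\delta^2]$. Set $z_i=\log\Delta_i^2$ and $z_0=-\log s_0$, so that $p_i=1-e^{-(z_0-z_i)_+}$. Define
$$p_i''=1-e^{-(\Psi(z_0)-\Psi(z_i))_+}.$$
Concavity of $1-e^{-x}$ gives $|p_i''-p_i|\le\delta^2p_i$.

The vector $p''$ has the same form as $p'$, with another value of $s'$. All coordinates of $p'-p''$ therefore have the same sign, so $\|p'-p''\|_1\le(\delta^2+\delta^4)D$. Hence $\|p'-p\|_1\le3\delta^2D$. Using (5) with both signs of $\alpha$ yields
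$$\frac1y\Big|\sum_i(\pi_i-p_i)f_i\Big|=O(\delta^2)\frac Dy=O(\delta)\Lambda.$$

**Step 2: the small gaps.** Fewer than $D/4$ arms have $e_i>0$, so $E:=\sum_ie_i\le\Lambda$. At least $D$ of the $p_i$ are positive, which implies $s_0\Delta_{\lceil D/4\rceil}^2<1$. Thus $p_i\ge1-\delta^2$ whenever $e_i>0$. Consequently,
$$(1-\delta^2)E\le\sum_ip_ie_i\le E,\qquad\sum_i\pi_ie_i\le(1+o(1))E.$$

For the matching lower bound, take $m_i=\Delta_i^2e_i\le\Delta_i$ and $c_i=\delta\Delta_i$. Every $\omega\in\Omega_{(1-\delta)D}$ satisfies
$$\sum_ic_i\omega_i\ge y\sum_{i\ge\lceil D/4\rceil}\frac{\omega_i}{1+\omega_i}\ge\frac{yD}4\ge\sum_im_i.$$
Lem. 5 gives
$$E\le(1+o(1))\Big(\sum_i\pi_ie_i+\delta\sum_i\frac{\pi_i}{\Delta_i}\Big)+\delta\Lambda.$$
Since $\sum_i\pi_i/\Delta_i\le(1+o(1))\Lambda$, we obtain $|\sum_i(\pi_i-p_i)e_i|=O(\delta)\Lambda$ w.h.p. ∎

### E.4 From Asm. 1 to Condition (R)

Under Asm. 1, the gaps may depend on the features. We handle this by conditioning only on rounded gaps. Put $k=D-r$.

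**Dimension.** Reveal the contexts one at a time. Given the earlier contexts, let $A$ project onto a $k$-dimensional subspace orthogonal to the images under $T$ of their optimal features. By item 1, each feature $\phi$ of the next context has $AT\phi\ne0$, except with probability at most $2e^{-c_0D/4}$ for large $D$. A union bound shows that the optimal features are linearly independent w.h.p. Then $\dim G\le D$.

**Conditioning.** Let $\widetilde\Delta_i=\exp(\lceil D\log\Delta_i\rceil/D)$. Condition on the identities and features of the optimal arms, and on the rounded gap of every other context-arm pair. Label those pairs in order of their rounded gaps, breaking ties deterministically.

The suboptimal features remain independent. Each has its original law, conditioned on a slab
$$\{\phi:\ e^{-1/D}\widetilde\Delta_i<(\phi_x^\star-\phi)^\top\theta^\star\le\widetilde\Delta_i\},$$
where $\phi_x^\star$ is the optimal feature of its context.

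Let $\ell=3\log(|\mathcal X||\mathcal A||J|D)=o(D)$. Fix two arms in one context and condition on the feature of the first. Item 2 allows at most $D|J|$ slabs for the second. The chance that it falls in an allowed slab of probability below $e^{-\ell}$ is at most $D|J|e^{-\ell}$. A union bound over at most $|\mathcal X||\mathcal A|^2$ ordered pairs shows that, w.h.p., all realized slabs have probability at least $e^{-\ell}$.

On this event, conditioning weakens item 1 by at most a factor $e^\ell$. Choose $O$ with $k$ orthonormal columns orthogonal to all $T\phi_x^\star$, and set $S=O^\top T$. Then $S$ vanishes on $F$, so $Sg_i=S\phi_i$. Since $2Ne^{\ell-c_0\zeta^2D}\to0$, Condition (R) holds conditionally for the gaps $\widetilde\Delta$. The results of E.1–E.3 hold along every sequence satisfying (R), hence uniformly over these conditionings.

**Removing the rounding.** We have $\Delta\le\widetilde\Delta\le e^{1/D}\Delta$. Rescaling feasible points shows that rounding changes $v^\star$ and $\mathsf V$ by factors $e^{O(1/D)}$. Every optimistic allocation for $\Delta$ satisfies the hypotheses of Lem. 6 for $\widetilde\Delta$. Thus $v^\star\simeq\mathsf V$ and $v^\pm\simeq\mathsf U(\widetilde\Delta)$.

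It remains to check the deterministic fact that $\mathsf U(\widetilde\Delta)/\mathsf U(\Delta)\to1$ for every sequence of gap vectors. Take auxiliary i.i.d. vectors $g_i\sim\mathcal N(0,I_D)$, which satisfy (R), and an optimistic allocation for $\Delta$. Lem. 6 applies to it for both gap vectors. Its two costs differ by at most a factor $e^{1/D}$, which proves the fact. ∎

## F Proofs of Thm. 2, Thm. 3 and Cor. 1

### F.1 Proof of Thm. 2

The asymptotic inequalities follow from Prop. 2, Thm. 1 and Lem. 1. The exact bound $v^\star\le v^+\le\Lambda$ holds whenever $\dim G\le D$, because optimistic allocations have $\eta_i\Delta_i^2\le1$.

For sharpness, use padded problems with one context and $r=1$. Let $u=\sqrt2-1$. Take $N_1=\lceil D/(1-u^2)\rceil$ arms with gap $1$ and $D^2$ arms with gap $1/u$. Then $s_0=1-D/N_1\ge u^2$, so $\mathsf U=D$.

In $(\mathrm S_D)$, choose $s=u(1+u)/2>u^2$ and put $\eta_i=1-s$ on the first group. The second group must supply a total share
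$$D'=D-N_1(1-s)=(1+o(1))D\,\frac{s-u^2}{1-u^2}.$$
Equal weights with total $(1+o(1))sD'$ do so. This feasible point has cost
$$D-(1-s/u)D'+o(D)=D\Big(1-\frac{u(1-u)}{4(1+u)}\Big)+o(D)=\frac D\kappa+o(D).$$
Lem. 1 and Thm. 1 now give $v^-\simeq\kappa v^\star$.

For the second constant, take $D$ arms with gap $2/3$ and $D^2$ arms with gap $1$. Choose $s=1$ and put $\eta_i=5/4$ on the first group. Equal weights with total $(4/9+o(1))D$ on the second group make the point feasible. Its cost is $(23/18+o(1))D$, while $\Lambda=3D/2$. ∎

### F.2 Proof of Thm. 3

Each feature is $(\mu,\xi)$, where $\mu$ is the mean reward and $\xi\sim\mathcal N(0,I_D)$. The optimal feature is $(1,\xi_0)$. There are $4D$ *near* arms with mean $1-\varepsilon$ and $K$ *far* arms with mean $0$, where $\varepsilon=\frac1{24}\sqrt{D/\log K}$.

The sets $\mathcal K$ and $\mathcal K^\circ$ are invariant under linear isomorphisms of $G$. We may therefore take $g_i=\xi_i-\mu_i\xi_0\in\mathbb R^D$. The following facts hold w.h.p.

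- Near arms have $\|g_i\|^2\le9D$ and far arms have $\|g_i\|^2\le9\log K$, by Gaussian concentration.
- We have $\sum_{\rm near}g_ig_i^\top\succeq\frac D2I$. Indeed, the sum dominates its centered version, a Wishart matrix with $4D-1$ degrees of freedom. The least eigenvalue of that matrix is at least $(\sqrt{4D-1}-\sqrt D-x)^2$ with probability at least $1-e^{-x^2/2}$ [16], and we take $x=\sqrt D/4$.
- The convex hull of the far arms contains the ball of radius $\frac12\sqrt{\log K}$. For a fixed unit vector $v$ and large $K$, the probability that $\max_{\rm far}v^\top g_i<\sqrt{\log K}$ is at most $\exp(-K^{1/3})$. Apply this on a $1/6$-net of size at most $13^D$ and use the norm bound.

Write $\frac12\sqrt{\log K}$ times each coordinate vector as a convex combination of far arms. By Jensen's inequality, adding these $D$ combinations gives an allocation of cost $D$ with $H\succeq\frac14(\log K)I$. All arms satisfy $\|g_i\|^2/\Delta_i^2=O(\log K)$, so $v^\star=O(D)$.

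Now let $\eta\in\mathcal K^\circ$ and $H=H(\eta)$. Summing the near constraints gives $\operatorname{tr}H^{-1}\le8\varepsilon^2$. Hence at most $D/4$ eigenvalues of $H^{-1}$ exceed $32\varepsilon^2/D$.

Let $P=\sum_{\rm far}\eta_i$ and let $H_{\rm far}\preceq H$ be the contribution of the far arms. Tightness of the constraints gives
$$P=\operatorname{tr}(H^{-1}H_{\rm far})\le\frac D4+\frac{32\varepsilon^2}D\cdot9P\log K=\frac D4+\frac P2.$$
Thus $P\le D/2$ and $\sum_{\rm near}\eta_i\varepsilon^2\ge D/2$. It follows that $v^-\ge D/(2\varepsilon)=12\sqrt{D\log K}$. ∎

### F.3 Proof of Cor. 1

Write $m=|\mathcal X|$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The smallest gap in a context has the bounded continuous density
$$y\mapsto K(K-1)\int\varphi(z+y)\varphi(z)\Phi(z)^{K-2}\,dz.$$
Integration by parts shows that its value at zero is $e_K$. Every other gap is below $y$ with probability $O(y^2)$, so its inverse has finite mean.

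For i.i.d. nonnegative variables with $\mathbb P\{Y>x\}\sim c/x$, the sum of $m$ terms divided by $m\log m$ converges in probability to $c$ [17, Ch. VII.7]. Hence
$$\mathsf V\le\mathsf U\le\Sigma:=\sum_i1/\Delta_i\simeq e_K\,m\log m.$$

Consider a feasible point of $(\mathrm S_D)$ with cost at most $2\Sigma$. Its cost is at least $D\sqrt s$, so $s=O(\log^2m)$ w.h.p. Every arm with $\Delta_i\le\log^{-2}m$ then costs at least $1/\Delta_i-s\Delta_i=(1-o(1))/\Delta_i$. The remaining arms contribute only $O(m\log\log m)$ to $\Sigma$ in expectation. Thus $\mathsf V\simeq\mathsf U\simeq\Sigma$, and Thm. 1 finishes the proof. ∎

## G Auxiliary Results (Proof of Prop. 2)

Here the problem is fixed and all asymptotics are in $t$. Let $n_j(t)$ count the pulls of context-arm pair $j$, and let $Z_j(t)$ be the sum of their noise variables.

**Step 1: concentration.** Put $\Xi_t=\sum_{j:n_j(t)>0}Z_j(t)^2/n_j(t)$. By Cauchy–Schwarz,
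$$\|\widehat\theta_t-\theta^\star\|_{\overline V_t}\le\sqrt{\Xi_t}+\|\theta^\star\|_2.$$
The law of the iterated logarithm, applied to each pair, gives $\Xi_t=O(\log\log t)$ almost surely.

For fixed $\lambda_j>0$, the Gaussian mixture
$$\prod_j(1+n_j/\lambda_j)^{-1/2}\exp\big(Z_j^2/(n_j+\lambda_j)\big)$$
has expectation at most one [5]. Apply Markov's inequality and a union bound over $\lambda_j\in\{2^l/\log t:0\le l\le\log_2t\}$. For each pulled pair, choose $n_j/2<\lambda_j\log t\le n_j$. This gives $\Xi_t\le\log t+O(\log\log t)$ with probability at least $1-1/(t\log^2t)$.

The number $B$ of rounds with $\|\widehat\theta_{t-1}-\theta^\star\|^2_{\overline V_{t-1}}>\beta_t$ therefore has finite mean. In any other round, pulling a suboptimal arm $i$ requires $\Delta_i\le2\sqrt{\beta_t/n_i(t-1)}$. Thus
$$n_i(t)\le4\beta_t/\Delta_i^2+1+B.$$
By Fatou's lemma and its reverse, it suffices to show that almost surely every limit point of $(n_i(t)/\log t)_{i\le N}$ lies in $\mathcal K^\circ$. The remaining statements hold almost surely.

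**Step 2: feasibility.** Let $H_t=I_G+\sum_in_i(t)g_ig_i^\top$ and $\ell_i(t)=\|g_i\|^2_{H_t^{-1}}$. Optimal arms are pulled linearly often. On $F\oplus G$, the $F$-block of $\overline V_t$ is thus at least $ctI$ for some $c>0$. The off-diagonal block is $O(\log t)$, and the $G$-block is $H_t\succeq I$. The Schur complement formula gives
$$\|\phi_i\|^2_{\overline V_t^{-1}}=\ell_i(t)+O(\log^2t/t).$$

By Step 1, the index of arm $i$ minus that of the optimal arm in its context equals
$$-\Delta_i+(1+o(1))\sqrt{\ell_i(t-1)\log t}+o(1).$$
For large $t$, each optimal arm is pulled during $[t/2,t]$. Since $\ell_i$ is nonincreasing, we obtain
$$\ell_i(t)\le(1+o(1))\frac{\Delta_i^2}{\log t}\ \text{ for all }i,\qquad\ell_i(t-1)\ge(1-o(1))\frac{\Delta_i^2}{\log t}\ \text{ if $i$ is pulled at time }t.\tag{6}$$
The first bound puts every limit point in $\mathcal K$. If $G=\{0\}$, the second bound shows that suboptimal pulls eventually stop, and we are done.

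**Step 3: tightness.** Let $D_0=\dim G\ge1$. Fix $\eta^\circ\in\mathcal K^\circ$ and define
$$H^\circ=H(\eta^\circ),\qquad\psi_t=(\det H_t/\det H^\circ)^{1/D_0},\qquad W_t=\sum_in_i(t)\Delta_i^2.$$
The AM–GM inequality and (6) give
$$\frac1{\psi_t}\le\frac{\operatorname{tr}(H_t^{-1}H^\circ)}{D_0}\le\frac{1+o(1)}{\log t},\qquad\psi_t\le\frac{\operatorname{tr}((H^\circ)^{-1}H_t)}{D_0}\le\frac{W_t}{D_0}+O(1).\tag{7}$$
In particular, $W_t\to\infty$. By (6) and (7), a pull of arm $i$ increases $\psi$ by
$$\psi_{t-1}\big[(1+\ell_i(t-1))^{1/D_0}-1\big]\ge(1-o(1))\Delta_i^2/D_0.$$
Summing, and using (7) again, gives $\psi_t\sim W_t/D_0$.

The eigenvalues of $(H^\circ)^{-1}H_t/\psi_t$ therefore have product one and mean tending to one. Hence $H_t/\psi_t\to H^\circ$, and $\ell_i(t)\le(1+o(1))\Delta_i^2/\psi_t$. The second bound in (6) now gives $\psi_t\le(1+o(1))\log t$ at suboptimal pulls. It holds at all times because $\psi_t$ is constant between them.

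Thus $W_t\le(D_0+o(1))\log t$, so every limit point lies in $\mathcal K^\circ$. ∎
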